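# Causal Representation Learning from Binary Interactions: Gaussian Rotations Are the Only Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent rarely knows which causal variables its actions reach. Lippe et al. (2023) proposed to identify these variables by assuming that each switches between two mechanisms, in a pattern of its own. We determine exactly what this assumption identifies. Under either of two variability conditions, models of this kind with the same likelihood differ only by a permutation, component-wise maps, and a rotation of variables with additive Gaussian noise. This gives a necessary and sufficient criterion for identifiability, for state-dependent interactions and any homeomorphic observation function. The Gaussian exception is real: a four-variable example contradicts the original theorem as stated. With logarithmically many regimes, we also reduce the number of previous states needed for $K$ variables from $K+1$ to $(1+o(1))K/\log_2K$ for generic effects, which is asymptotically optimal.

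## 1 Introduction

Recovering causal variables from high-dimensional observations is impossible without further assumptions (Hyvärinen and Pajunen, 1999). In robotics and embodied AI, a natural assumption is that an action either perturbs a variable or leaves it alone. Lippe et al. (2023) built the method BISCUIT on this idea. Their main theorem asserts identifiability when the variables have distinct interaction patterns and the effects of the interactions are nonlinear, or vary sufficiently with the previous state.

We take a different route to the problem. Log-likelihood ratios between actions are observable, and they are linear mixtures of independent quantities, with the interaction patterns as mixing vectors. There may be exponentially more variables than actions, so linear ICA determines these quantities only up to finitely many cumulants. However, each causal variable is a scalar, so its contribution lies on a curve. We prove that this removes the remaining freedom, apart from translations, unless the curve is a straight line. Our contributions are:

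- We describe all models with distinct patterns that have the same likelihood as the true one, and obtain an exact criterion for identifiability (Theorem 3.5). No genericity assumption or second derivative is used.
- We show that the original theorem fails as stated under both of its conditions (Proposition 3.3), and we repair it for additive Gaussian noise (Corollary 4.1).
- We find the asymptotically optimal number of previous states for a logarithmic number of regimes (Proposition 4.2).

## 2 Preliminaries

There are $K\ge2$ causal variables with values in a product $\mathcal C=\prod_i\mathcal C_i$ of open intervals. We observe $X^t=g(C^t)$, where $g:\mathcal C\to\mathcal X$ is a homeomorphism, and a regime variable $R^t$ in an arbitrary set $\mathcal R$. We call $s=X^{t-1}$ the *state*; it carries the same information as $C^{t-1}$. Given $u=(s,r)$, the vector $C=C^t$ has a law $P_u$ with density

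$$p_{s,r}(c)=\prod_{i=1}^K p_i\big(c_i\mid s,f_i(r,s)\big),\qquad f_i(r,s)\in\{0,1\}.$$

Each factor is positive and $C^1$ in $c_i$. We call this a *binary model* $\mathcal M$.

Variable $i$ is *active* at $s$ if its conditional law changes with $r$. Fix a regime $r_0$. For an active variable, label the two mechanisms so that $f_i(r_0,s)=0$, and define its *pattern* and *effect* by

$$a_{is}=f_i(\cdot,s)\in\{0,1\}^{\mathcal R},\qquad \Delta_{is}(c_i)=\log\frac{p_i(c_i\mid s,1)}{p_i(c_i\mid s,0)}.$$

Then $a_{is}\ne0$ and $\Delta_{is}$ is non-constant. For an inactive variable, set $a_{is}=0$ and $\Delta_{is}=0$. The log-likelihood ratios at a common state are

$$\ell_{s,r}(c):=\log\frac{p_{s,r}(c)}{p_{s,r_0}(c)}=\sum_{i=1}^K a_{is}(r)\,\Delta_{is}(c_i).\tag{1}$$

## 3 Identifying the Causal Variables

We first fix the identifiability class. We then show how Gaussian variables can escape identification, and finally state that nothing else can go wrong.

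### 3.1 Identifiability Class and Definitions

**Definition 3.1.** Two binary models $\mathcal M,\widehat{\mathcal M}$ with the same $K,\mathcal X,\mathcal R$ are *equivalent* if they give the same law to $X^t$ for every $(s,r)$. Put $h=\hat g^{-1}\circ g$. The model $\mathcal M$ is *identifiable within a class* if, for every equivalent model of the class, $h$ is a permutation followed by component-wise homeomorphisms.

**Definition 3.2.** A binary model has *distinct patterns* if, at every state, its non-zero patterns are pairwise different.

This is weaker than the definition of Lippe et al. (2023), because a variable may be out of the agent's reach at some states. Their Theorem 3.3 asserts identifiability among all binary models under their definition and one of the following conditions:

- **(A)** For all $i$ and $c_i$, there is a state $s$ with $\Delta_{is}''(c_i)\neq0$.
- **(B)** For every $c$, there are $K+1$ states $s$ whose vectors $(\Delta'_{1s}(c_1),\dots,\Delta'_{Ks}(c_K))$ span $\mathbb R^K$.

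### 3.2 Intuition: A Rotation That Keeps Interactions Binary

Rotating two Gaussian variables with distinct non-zero patterns produces at least three means in each mixed coordinate. This observation motivated BISCUIT. It does not extend to four variables.

**Proposition 3.3.** There is a model that satisfies (A), (B) and the distinctness assumption of Lippe et al. (2023), has state-independent patterns, and is not identifiable, even among models with distinct patterns.

*Proof.* Let $\mathcal C=\mathcal X=\mathbb R^4$ and $g=\mathrm{id}$. Let $\mathcal R=\{r\in\{\pm1\}^4:r_1r_2r_3r_4=1\}$ and $f_i(r,s)=(1+r_i)/2$. Any two of the $f_i$ take all four joint values. Put $z(x)=x+e^x$, choose a measurable surjection $\tau:\mathcal X\to\mathcal R$, and let

$$Z_i=z(C_i)\sim\mathcal N(\tau_i(s)r_i,1).$$

With $r_0=-\mathbf 1$, we have $\Delta_{is}=2\tau_i(s)z$. Condition (A) holds because $z''>0$. Condition (B) holds because $z'>0$ and $\mathcal R$ spans $\mathbb R^4$.

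The matrix $O=I-\frac12\mathbf 1\mathbf 1^\top$ is orthogonal, with all entries $\pm\frac12$. It exchanges $\pm\mathbf 1$ and fixes the other six points of $\mathcal R$. Hence $OZ$ has independent coordinates, and for each $s$ its mean $O(\tau(s)\odot r)$ runs through $\mathcal R$ as $r$ does. Thus $OZ$ defines an equivalent binary model with distinct patterns. Each of its coordinates depends on all four true variables. ∎

If $\tau$ is constant instead, (A) still holds and the patterns of both models are state-independent. The published argument for (A) omits the derivative of the Jacobian when it differentiates a second time. The argument for (B) uses the same patterns at all $K+1$ states, and is sound when neither model's patterns depend on the state.

The example suggests a definition. Call $C_i$ *Gaussian* if some homeomorphism $z_i:\mathcal C_i\to\mathbb R$ makes $z_i(C_i)$ Gaussian under every $P_u$.

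**Definition 3.4.** A *Gaussian rotation* of $\mathcal M$ replaces a possibly empty set $G$ of Gaussian variables by $OZ$, where $Z=(z_i(C_i))_{i\in G}$ and $O$ is orthogonal, subject to two requirements:

1. $Z\sim\mathcal N(\mu(s,r),\Sigma(s))$ under $P_{s,r}$, and $O$ commutes with every $\Sigma(s)$.
2. For every $s$, each coordinate of $r\mapsto O\mu(s,r)$ takes at most two values, and the resulting binary model has distinct patterns.

The rotation is *trivial* if $G$ is empty or $O$ is a signed permutation matrix.

### 3.3 Identifiability Result

The proof of the following theorem is in Appendix A.2.

**Theorem 3.5.** Let $\mathcal M$ have distinct patterns and satisfy one of the following conditions.

- **(V1) Global variability.** There is a finite set $S$ of states such that no map $c_i\mapsto(\Delta_{is}(c_i))_{s\in S}$ is constant on an open interval, and for all $c,\tilde c$,
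$$\ell_{s,r}(c)=\ell_{s,r}(\tilde c)\ \ \forall s\in S,\ r\in\mathcal R\quad\Longrightarrow\quad\Delta_{is}(c_i)=\Delta_{is}(\tilde c_i)\ \ \forall i,\ s\in S.$$
- **(V2) Local variability.** For all $c$ in a dense subset of $\mathcal C$ and every $j$, the gradients $\nabla(\ell_{s,r}-\ell_{s,r'})(c)$, over all $s,r,r'$ with $a_{js}(r)=a_{js}(r')$, span a space of dimension $K-1$.

Then:

1. Every equivalent model with distinct patterns arises from $\mathcal M$ by a Gaussian rotation, followed by a permutation and component-wise homeomorphisms.
2. $\mathcal M$ is identifiable among models with distinct patterns **if and only if** all its Gaussian rotations are trivial. In particular, it is identifiable in this class if at most one variable is Gaussian.
3. If no variable is Gaussian and every variable is active at every state, then $\mathcal M$ is identifiable among all binary models.

Condition (V1) holds whenever the ratios (1) at finitely many states determine $c$. It also holds if, at a single state, the $K$ patterns are linearly independent and no effect is constant on an interval. It therefore covers systems with no temporal dependence.

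Condition (V2) says that the actions can influence all other directions while the mechanism of variable $j$ is held fixed. For state-independent $f_i$, it follows from (B) and the original distinctness assumption. Indeed, let $\lambda$ be orthogonal to the gradients in (V2). Then (B) gives $\lambda_i(f_i(r)-f_i(r'))=0$ whenever $f_j(r)=f_j(r')$. For $i\ne j$, the function $f_i$ is not a function of $f_j$, so $\lambda_i=0$. Proposition 4.2 shows that (V2) is much weaker than (B) in this setting.

## 4 Consequences and Limits

### 4.1 Additive Gaussian Noise

Consider $C_i=\mu_i(s,f_i(r,s))+\sigma_i\epsilon_i$ with independent standard Gaussian $\epsilon_i$. Put $\delta_i(s)=\mu_i(s,1)-\mu_i(s,0)$ if $i$ is active, and $\delta_i(s)=0$ otherwise. Condition (B) says that no single linear hyperplane contains all the vectors $\delta(s)$. The repair is to allow finitely many hyperplanes.

**Corollary 4.1.** An additive Gaussian noise model with distinct patterns is identifiable among all binary models if the vectors $\delta(s)$ are not covered by finitely many linear hyperplanes.

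The patterns of both models may depend on the state. The proof is in Appendix A.3.

### 4.2 Minimal Number of States

Put $k=\lfloor\log_2K\rfloor$. Distinct non-zero patterns exist with $k+2$ regimes. Condition (B) needs at least $K$ states with different effects, whatever the number of regimes.

**Proposition 4.2.** Let $K\ge4$.

1. Fix any state-independent, distinct, non-zero patterns and $m=\lceil (K-1)/(k-1)\rceil$ states. There is a non-zero polynomial in the $Km$ slopes $\Delta'_{is}(c_i)$, depending only on the patterns, such that (V2) holds whenever its value is non-zero for a dense set of $c$.
2. A model with distinct patterns, $C^\infty$ densities and fewer than $K$ different conditional laws $P_u$ is not identifiable among models with distinct patterns.

The proof is in Appendix A.4. Suppose there are $k+2$ regimes and the states fall into $m$ classes with identical dynamics. Part 2 shows that smooth models need $m\ge K/(k+2)$. Part 1 and Theorem 3.5 show that $m=\lceil(K-1)/(k-1)\rceil$ suffices for non-Gaussian variables with generic slopes. Generic exponential tilts of the uniform law on $(0,1)$ are an example. Both bounds are $(1+o(1))K/\log_2K$.

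### 4.3 Two Assumptions That Cannot Be Dropped

Both examples use a classical fact. For independent gamma variables with a common rate, the sum is gamma distributed and independent of the proportions, whose law does not depend on the rate. No variable below is Gaussian: its injective effect $\log c_i+\text{const}$ would be a polynomial of degree at most two in $z_i$, hence affine in $z_i$, but $\log C_i$ is not Gaussian.

**The ratios in (V1) must compare regimes at one state.** Let $\mathcal R=\{0,1,2\}$, $I_1=\mathbb 1[r=1]$ and $I_2=\mathbb 1[r=2]$. Let $C_1,C_2,C_3$ be gamma variables with shapes $1+I_1$, $1+I_2$, $2+I_1+I_2$ and rates $\beta(s),\beta(s),\beta'(s)$. Suppose $(\beta,\beta')$ takes three affinely independent values. Then the likelihood ratios between finitely many pairs $(s,r)$ determine $c$. Nevertheless,

$$h(c)=\Big(\frac{c_1c_3}{c_1+c_2},\ \frac{c_2c_3}{c_1+c_2},\ c_1+c_2\Big)$$

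gives independent gamma variables with the same shapes and with rates $\beta',\beta',\beta$. This equivalent model has the same distinct patterns.

**Part 3 of Theorem 3.5 needs its activity assumption.** Take two gamma variables of rate one and two regimes. Let the second regime raise the shape of $C_1$ at some states and that of $C_2$ at the others. The patterns are distinct and (V1) holds. Yet $(C_1+C_2,\ C_1/(C_1+C_2))$ is an equivalent binary model, whose patterns are not distinct.

## 5 Related Work

**Causal Representation Learning.** The model, the notion of distinct patterns and the logarithmic count of regimes are due to Lippe et al. (2023). The standard nonparametric results with auxiliary variables need $2K$ independent vectors of first and second derivatives (Hyvärinen et al., 2019; Yao et al., 2022). Proposition 4.2 uses only $(1+o(1))K$ conditional laws. Lachapelle et al. (2026) treat unknown multi-node targets through a sparsity constraint on a fixed graph, and require each action to influence all directions of its targets. We impose no sparsity constraint, and the targets may change with the state.

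Logarithmically many environments also suffice under linear mixing (Lee et al., 2026), and under nonlinear mixing with same-unit factual and interventional pairs (Cao et al., 2026). Ng et al. (2025) treat nonlinear mixing without pairs, using at least linearly many environments. These three works allow instantaneous effects, which we do not.

**Characterization Theorems.** Reducing nonlinear ICA to linear ICA through likelihood ratios goes back to Hyvärinen and Morioka (2016), for exponential families. It is classical that overcomplete linear mixtures determine their non-Gaussian directions, and determine the source laws up to exponentials of polynomials in the characteristic functions (Kagan et al., 1973; Eriksson and Koivunen, 2004). Lemma A.5 adapts that argument. Kagan and Székely (2016) call the resulting relations Q-independence and Q-identical distribution. Our main technical step, which we believe to be new, is the rigidity of these relations for laws on curves (Lemmas A.3 and A.4). The reference measures we use come from the Hellinger transform (Le Cam, 1986). The lower bound in Proposition 4.2 is a standard measure-preserving construction (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022).

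## 6 Conclusion

Under either variability condition, binary interactions with distinct patterns identify the causal variables up to Gaussian rotations, and these rotations can occur. The result concerns population laws and estimated models of the correct dimension. We do not claim that (V1) or (V2) is itself necessary. Interactions with more than two values, and a classification of the exceptions that arise when ratios across states are used, remain open.

# Appendix A: Proofs

## A.1 Glossary and Classical Results

A *curve variable* is a random vector $D=\gamma(C)$ with three properties: $C$ has a positive continuous density on an open interval, $\gamma$ is $C^1$, and $M_D(t)=\mathbb E e^{\langle t,D\rangle}$ is finite near $0$. The function $M_D$ is then holomorphic and bounded on a tube $\|\operatorname{Re}t\|_\infty<\varepsilon$.

We call $D$ *straight* if $\gamma$ takes values in an affine line, and *curved* otherwise. Thus $D$ is curved exactly when its covariance has rank at least two. Linear images and small exponential tilts of curve variables are curve variables.

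A function of $\xi\in\mathbb R$ is *rapid* if it is $O(e^{-b|\xi|})$ for every $b>0$. We write $\mathrm i$ for the imaginary unit.

We use four published results. The first three are in Kagan et al. (1973), and the fourth is in Edmonds (1965).

- **Darmois–Skitovich.** If $T_1,\dots,T_n$ are independent and $\sum_i\alpha_iT_i$ is independent of $\sum_i\beta_iT_i$, then each $T_i$ with $\alpha_i\beta_i\ne0$ is Gaussian.
- **Marcinkiewicz.** A characteristic function of the form $\exp(\text{polynomial})$ is Gaussian, possibly degenerate.
- **Cramér.** Independent summands of a Gaussian vector are Gaussian, possibly degenerate.
- **Matroid partition.** A finite family of vectors splits into $m$ linearly independent subfamilies if every subfamily of rank $\rho$ has at most $m\rho$ members.

## A.2 Proof Steps

The proof of Theorem 3.5 has four steps.

1. A curved law is determined, up to translation, by its cumulants of high order (A.2.1).
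2. Equivalent models have matching cumulants of high order (A.2.2).
3. Variables with curved effects have the same patterns in both models (A.2.3).
4. These variables are identified, and the others are mixed linearly (A.2.4).

Section A.2.5 combines the steps.

### A.2.1 Rigidity of laws on curves

**Lemma A.1.** If a scalar curve variable $\gamma(C)$ has a bounded density that is real analytic on $\mathbb R$, then $\gamma$ is a homeomorphism onto $\mathbb R$.

*Proof.* Suppose $\gamma'(c_0)=0$. The interval $[c_0-\varepsilon,c_0+\varepsilon]$ has probability of order $\varepsilon$ and is mapped into an interval of length $o(\varepsilon)$. This contradicts boundedness, so $\gamma$ is strictly monotone. An analytic density cannot vanish on a half-line, so the range of $\gamma$ is $\mathbb R$. ∎

**Lemma A.2.** A curve variable $(U,V)$ in $\mathbb R^2$ is straight if the functions $\mathbb E e^{\mathrm i\xi U}$, $\mathbb E[Ve^{\mathrm i\xi U}]$, $\mathbb E e^{\mathrm i\xi V}$ and $\mathbb E[Ue^{\mathrm i\xi V}]$ are all rapid.

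*Proof.* By Fourier inversion, $U$ and $V$ have bounded densities $p_U,p_V$ that extend to entire functions. Lemma A.1 gives $V=w(U)$ for a homeomorphism $w$ of $\mathbb R$.

The continuous integrable function $wp_U$ has Fourier transform $\mathbb E[Ve^{\mathrm i\xi U}]$, so it also extends to an entire function. Hence $w$ extends to a meromorphic function on $\mathbb C$. By symmetry, its inverse on $\mathbb R$ extends to a meromorphic function $\tilde w$.

The identity $\tilde w\circ w=\mathrm{id}$ extends from $\mathbb R$ to the connected complement of the poles of $w$. So $w$ is injective there. It has at most one pole, since neighbourhoods of two poles would share all large values. An injective meromorphic function on $\mathbb C$ is a Möbius transformation. Since $|w(x)|\to\infty$ as $x\to\infty$ in $\mathbb R$, this transformation is affine. ∎

**Lemma A.3.** A curve variable $(U,V)$ in $\mathbb R^2$ with only finitely many non-zero mixed cumulants is straight.

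*Proof.* We may assume that neither coordinate is constant. Near $0$, and hence on a tube,

$$M_{(U,V)}(t_1,t_2)=M_U(t_1)M_V(t_2)e^{Q(t_1,t_2)},\tag{2}$$

where $Q$ is a real polynomial divisible by $t_1t_2$.

Suppose $Q=0$, so that $U$ and $V$ are independent. Each has a non-zero absolutely continuous part, coming from an interval where its derivative in $C$ is non-zero. The joint law then has one too. This is impossible, because a $C^1$ curve in the plane has Lebesgue measure zero.

Thus $Q\ne0$. Let $d\ge1$ be its degree in $t_1$, and let $q(t_2)$ be the coefficient of $t_1^d$. Then $q$ is non-constant and $q(0)=0$. For each $t_2$ in the strip with $M_V(t_2)\ne0$, the left side of (2) is bounded, so

$$|M_U(\mathrm i\xi)|\le \mathrm{const}(t_2)\,\exp\big(-\operatorname{Re}Q(\mathrm i\xi,t_2)\big).\tag{3}$$

- If $d\ge2$, the open mapping theorem gives $t_2$ near $0$ with $\operatorname{Re}(\mathrm i^dq(t_2))>0$. Then (3) decays faster than every exponential as $\xi\to+\infty$.
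- If $d=1$, the exponent in (3) is $\xi\operatorname{Im}q(t_2)$. Choose a small real $y$ with $q'(y)\neq0$. The polynomial $\eta\mapsto\operatorname{Im}q(y+\mathrm i\eta)$ is odd and non-zero, so it is unbounded below. The zeros of $M_V$ are isolated, so (3) again gives every exponential rate as $\xi\to+\infty$.

Since $|M_U(\mathrm i\xi)|$ is even in $\xi$, it is rapid. Differentiating (2) at $t_2=0$ gives

$$\mathbb E[Ve^{\mathrm i\xi U}]=\big(\mathbb EV+\partial_2Q(\mathrm i\xi,0)\big)M_U(\mathrm i\xi),$$

which is rapid too. Exchange $U$ and $V$, and apply Lemma A.2. ∎

**Lemma A.4.** Let $D,\hat D$ be curve variables in $\mathbb R^n$ whose joint cumulants agree with finitely many exceptions. If $D$ is curved, then $D-\mathbb ED$ and $\hat D-\mathbb E\hat D$ have the same law.

*Proof.* On a tube, $M_D=e^QM_{\hat D}$ for a real polynomial $Q$.

First, $\hat D$ is curved. Suppose otherwise, and choose a linear map $\Lambda:\mathbb R^n\to\mathbb R^2$ with $\Lambda D$ curved. After an invertible change of coordinates in $\mathbb R^2$, the second coordinate of $\Lambda\hat D$ is constant. All mixed cumulants of $\Lambda\hat D$ then vanish, so $\Lambda D$ contradicts Lemma A.3.

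Now suppose $\deg Q\ge2$. Choose a small real $y$ with $\nabla^2Q(y)\ne0$, and tilt both laws by $e^{\langle y,\cdot\rangle}$. Both remain curved, and $Q$ is replaced by $Q(y+\cdot)-Q(y)$. After this replacement, $\theta\mapsto\operatorname{Re}Q(\mathrm i\theta)$ is an even polynomial with a non-zero quadratic part. Let $H$ be its homogeneous part of highest degree. Exchanging $D$ and $\hat D$ if necessary, we have $H<0$ on a non-empty open set $\Theta$.

The functions $M_{\hat D}$ and $\nabla M_{\hat D}$ are bounded on $\mathrm i\mathbb R^n$. Hence $M_D(\mathrm i\xi\theta)$ and $\nabla M_D(\mathrm i\xi\theta)$ are rapid in $\xi$ for each $\theta\in\Theta$. By Lemma A.2, the pair $(\langle\theta_1,D\rangle,\langle\theta_2,D\rangle)$ is straight for all $\theta_1,\theta_2\in\Theta$. But $D$ is curved, so the determinant of the covariance of this pair is a non-zero polynomial in $(\theta_1,\theta_2)$. It cannot vanish on $\Theta^2$. Therefore $\deg Q\le1$, which proves the claim. ∎

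### A.2.2 Likelihood ratios as a linear mixture

Let $\mathcal M$ and $\widehat{\mathcal M}$ be equivalent. The homeomorphism $h$ carries $P_u$ to $\hat P_u$ for every $u$. Hence

$$p_u/p_{u'}=(\hat p_u/\hat p_{u'})\circ h\tag{4}$$

almost everywhere, and everywhere by continuity. In particular, $\ell_{s,r}=\hat\ell_{s,r}\circ h$.

Fix a finite set $F$ of states. Choose a finite $R_0\subseteq\mathcal R$ containing $r_0$ on which different members of $\{0\}\cup\{a_{is},\hat a_{is}:i\le K,\ s\in F\}$ remain different. Take positive weights $\alpha_u$ with sum one on a finite set containing $F\times R_0$. The probability law $P_\alpha$ with density proportional to $\prod_up_u^{\alpha_u}$ is called a *reference measure for $F$*.

It exists by Hölder's inequality and is a product measure with positive continuous marginal densities. By (4), $h$ carries it to the corresponding product measure $\hat P_\alpha$. Under $P_\alpha$, the vectors

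$$D_i=(\Delta_{is}(C_i))_{s\in F},\qquad i=1,\dots,K,$$

are independent curve variables. To check the exponential moments, take $r\in R_0$ with $a_{is}(r)=1$. Tilting the $i$-th marginal by $e^{t\Delta_{is}}$ only moves weight $t$ from $(s,r_0)$ to $(s,r)$, so Hölder's inequality still applies for small $|t|$. The same holds for the vectors $\hat D_j$.

For a multi-index $n\in\mathbb N^F$, let $\kappa_i(n)$ and $\hat\kappa_j(n)$ be the joint cumulants of $D_i$ and $\hat D_j$. Compute the cumulant generating function of $(\ell_{s,r})_{s\in F,r\in R_0}$ in both models using (1), with arguments $t_s\in\mathbb R^{R_0}$. The terms of multi-degree $n$ give

$$\sum_i\kappa_i(n)\prod_{s\in F}\langle a_{is},t_s\rangle^{n_s}=\sum_j\hat\kappa_j(n)\prod_{s\in F}\langle\hat a_{js},t_s\rangle^{n_s}.\tag{5}$$

Call $n$ *large* if $n_s\ge2K$ for some $s$. Only finitely many $n$ are not large.

**Lemma A.5.** Let $\mathcal M$ have distinct patterns, and suppose $n_s\ge2K$ and $\kappa_i(n)\ne0$. Then $\hat a_{js}=a_{is}$ for some $j$. If $\widehat{\mathcal M}$ also has distinct patterns, then this $j$ is unique, $\hat\kappa_j(n)=\kappa_i(n)$, and $\hat a_{js'}=a_{is'}\ne0$ for all $s'\in\operatorname{supp}n$.

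*Proof.* Since $\kappa_i(n)\ne0$, variable $i$ is active on $\operatorname{supp}n$.

At the state $s$, the two models have at most $2K$ different non-zero patterns. The corresponding linear forms in $t_s$ are pairwise non-proportional, because their coefficients are $0$ or $1$. Their $n_s$-th powers are therefore linearly independent. Indeed, one isolates a given power by applying, for each other form, a directional derivative that kills that form but not the given one.

Comparing the coefficients of $\langle a_{is},t_s\rangle^{n_s}$ in (5) gives

$$\kappa_i(n)\prod_{s'\ne s}\langle a_{is'},t_{s'}\rangle^{n_{s'}}=\sum_{j:\,\hat a_{js}=a_{is}}\hat\kappa_j(n)\prod_{s'\ne s}\langle\hat a_{js'},t_{s'}\rangle^{n_{s'}}.$$

The left side is non-zero, so the sum is not empty. If $\widehat{\mathcal M}$ has distinct patterns, the sum has one term. Unique factorization of polynomials then makes $\hat a_{js'}$ and $a_{is'}$ proportional, hence equal, for $s'\in\operatorname{supp}n$. The cumulants are then equal too. ∎

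### A.2.3 Alignment of interaction patterns

The matching in Lemma A.5 could a priori change from one state to another. For curved variables it does not.

**Lemma A.6.** Let both models have distinct patterns. If $D_i$ is curved, there is a unique $j$ with $\hat a_{js}=a_{is}$ for all $s\in F$. Moreover, $D_i-\mathbb ED_i$ and $\hat D_j-\mathbb E\hat D_j$ have the same law.

*Proof.* Let $F_i\subseteq F$ be the set of states where $i$ is active. For $s,s'\in F_i$, write $s\sim s'$ if $\Delta_{is'}$ is an affine function of $\Delta_{is}$. This is an equivalence relation. It has at least two classes because $D_i$ is curved.

Applying Lemma A.3 to two inequivalent states gives a large $n$ with $\kappa_i(n)\ne0$. By Lemma A.5, there is a $j$ such that

$$F'=\{s\in F:\ a_{is}=\hat a_{js}\ne0\}$$

is non-empty. We claim:

$(\ast)$ If $n$ is large, $\operatorname{supp}n$ meets $F'$, and one of $\kappa_i(n),\hat\kappa_j(n)$ is non-zero, then $\operatorname{supp}n\subseteq F'$ and $\kappa_i(n)=\hat\kappa_j(n)$.

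If $\kappa_i(n)\ne0$, the index supplied by Lemma A.5 shares a non-zero pattern with $j$ at a state of $F'$. It therefore equals $j$, and $(\ast)$ follows. The case $\hat\kappa_j(n)\ne0$ is symmetric.

Suppose $F'\ne F_i$. For $s\in F'$ and $s'\in F_i\setminus F'$, the pair $(\Delta_{is}(C_i),\Delta_{is'}(C_i))$ has no non-zero large mixed cumulant, by $(\ast)$. Lemma A.3 gives $s\sim s'$. By transitivity there is only one class, a contradiction. Hence $F'=F_i$.

By $(\ast)$, the restrictions of $D_i$ and $\hat D_j$ to $F'$ have the same large cumulants. By Lemma A.4, they have the same law after centring. In particular, $\hat D_j$ is curved. The preceding paragraph, with the models exchanged, shows that $F'$ is also the set of states in $F$ where $j$ is active. Outside $F'$, both patterns and both effects vanish. Uniqueness of $j$ follows from distinctness. ∎

### A.2.4 Separating curved and straight variables

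Assume now that both models have distinct patterns. Let $S$ be the finite set in (V1), or the set of all states under (V2). Define

$$Y_i(c_i)=\big(a_{is}(r)\Delta_{is}(c_i)\big)_{s\in S,\,r\in\mathcal R},\qquad\text{so that}\qquad \ell(c)=\sum_iY_i(c_i)=\sum_j\hat Y_j(h_j(c)).\tag{6}$$

Call variable $i$ *straight* if $Y_i$ takes values in an affine line, and *curved* otherwise. Let $L$ be the set of straight variables of $\mathcal M$.

**Independence of the straight directions.** Under (V2), the vectors $Y_1'(c_1),\dots,Y_K'(c_K)$ are linearly independent at each point of the dense set. Indeed, a linear relation $\lambda$ is orthogonal to every gradient in (V2). For each $j$ these gradients span $e_j^\perp$, so $\lambda\in\mathbb Re_j$. Since $K\ge2$, we get $\lambda=0$. Thus, under either condition, no $Y_i$ is constant on an interval.

For $i\in L$, write

$$Y_i(c_i)=T_i(c_i)v_i+\text{const},$$

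where $T_i$ is one of the non-constant effects $\Delta_{is}$, $s\in S$. No $T_i$ is constant on an interval. Write the straight variables of $\widehat{\mathcal M}$ in the same way, with $\hat T_j=0$ and $\hat v_j=0$ if $j$ is never active on $S$.

The vectors $v_i$, $i\in L$, are linearly independent. Under (V2), this was just shown. Under (V1), a non-trivial relation $\sum\lambda_iv_i=0$ would let us move the values $T_i$ by $\varepsilon\lambda_i$, starting in the interiors of their ranges. This changes an effect without changing $\ell$, contrary to (V1). Put $\mathcal V=\operatorname{span}\{v_i:i\in L\}$.

**Matching the two models.** Choose a finite $F\subseteq S$, with $F=S$ under (V1), such that:

- every curved variable of either model is already curved on $F$;
- $F$ contains the states that define the $T_i$ and $\hat T_j$;
- restriction to $F\times\mathcal R$ is injective on the span of all the $v_i$ and $\hat v_j$.

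Lemma A.6, applied in both directions, pairs the curved variables of the two models bijectively. Renumber $\widehat{\mathcal M}$ so that $i$ is paired with $i$. Then $L$ is also its set of straight variables. Applying the lemma to $F\cup\{s\}$ does not change the partner, so

$$\hat a_{is}=a_{is}\qquad\text{for all } i\notin L,\ s\in S.\tag{7}$$

Fix a reference measure for $F$, and let a superscript $\circ$ denote centring under it. Restricted to $F\times\mathcal R$, all terms of (6) take values in a finite-dimensional space. For $i\notin L$, the restricted vectors $Y_i^\circ$ and $\hat Y_i^\circ$ have the same law, by Lemma A.6. Cancelling their moment generating functions in (6) gives, on $F\times\mathcal R$,

$$\sum_{i\in L}T_i^\circ v_i\ \overset{d}{=}\ \sum_{i\in L}\hat T_i^\circ\hat v_i.\tag{8}$$

The supports of the two sides have the same linear span. By the choice of $F$, the $|L|$ vectors $\hat v_i$ therefore span $\mathcal V$, and so form a basis of it.

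We need one elementary observation.

**Lemma A.7.** Suppose $\psi(h_j(c))=\phi(c_i)$ for all $c$, where $\phi$ is not constant on any open interval. Then $h_j$ depends only on $c_i$.

*Proof.* If $\psi$ were constant on an open interval $J\subseteq\hat{\mathcal C}_j$, then $\phi(c_i)$ would be constant on the non-empty open set $h_j^{-1}(J)$. This is excluded. For fixed $c_i$, the values of $h_j$ form a connected set on which $\psi$ is constant. That set is therefore a point. ∎

**Lemma A.8.** For $i\notin L$, the coordinate $h_i$ depends only on $c_i$. Moreover,

$$\sum_{i\in L}\hat T_i(h_i(c))\,\hat v_i=\sum_{i\in L}T_i(c_i)\,v_i+\text{const}\qquad\text{for all }c.\tag{9}$$

*Proof under (V1).* Put

$$\Phi(c)=\Big(\big(Y_i^\circ(c_i)\big)_{i\notin L},\ \sum_{i\in L}Y_i^\circ(c_i)\Big),$$

and define $\hat\Phi$ likewise. By independence, Lemma A.6 and (8), the vectors $\Phi(C)$ and $\hat\Phi(h(C))$ have the same law. The set $\Phi(\mathcal C)$ is $\sigma$-compact, hence Borel. So for almost every $c$ there is a $\tilde c$ with $\hat\Phi(h(c))=\Phi(\tilde c)$.

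Adding the entries and using (6) gives $\ell(c)=\ell(\tilde c)$. By (V1), $\Phi(\tilde c)=\Phi(c)$. Hence $\hat\Phi\circ h=\Phi$ almost everywhere, and everywhere by continuity. The last entry gives (9). The other entries and Lemma A.7 give the first claim. ∎

*Proof under (V2).* Let $c^*$ lie in the dense set. Move $\hat c$ along the $j$-th coordinate line through $h(c^*)$, and follow the connected path $c=h^{-1}(\hat c)$.

Suppose $j\notin L$. By (7), each function $\ell_{s,r}-\ell_{s,r'}$ with $a_{js}(r)=a_{js}(r')$ is constant along the path. These functions depend only on $c_{-j}$. By (V2) and the inverse function theorem, $c^*_{-j}$ is isolated in their common level set. So $c_{-j}$ is constant along the path.

Suppose $j\in L$. Since $\hat v_j\in\mathcal V$, the value of $\ell$ modulo $\mathcal V$ is constant along the path. Restrict to finitely many coordinates $(s,r)$ on which the vectors $Y_i'(c_i^*)$ remain independent. Those with $i\in L$ span the restriction of $\mathcal V$. Modulo this space, $\ell$ is thus a $C^1$ function of $c_{L^c}$ with injective derivative at $c^*_{L^c}$. So $c_{L^c}$ is constant along the path.

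By density and continuity, these conclusions hold on every coordinate line. Therefore $h^{-1}$, and hence $h$, acts separately on each coordinate outside $L$ and on the block $L$. By (6),

$$\sum_{i\in L}\big(Y_i-\hat Y_i\circ h_i\big)=-\sum_{i\notin L}\big(Y_i-\hat Y_i\circ h_i\big).$$

The left side depends only on $c_L$, and the right side only on $c_{L^c}$. Both are constant, which is (9). ∎

### A.2.5 Combining the steps

*Proof of Theorem 3.5, part 1.* Standardize every $T_i$ and $\hat T_i$, $i\in L$, under the reference measure. Both families of directions in (9) are bases of $\mathcal V$, so

$$\hat T(h(c))=W\,T(c)\qquad\text{for all }c$$

with a constant invertible matrix $W$. The vectors $T$ and $\hat T$ both have identity covariance, so $W$ is orthogonal. Since $\det W\ne0$, we may renumber its rows so that its diagonal has no zero.

Let $G\subseteq L$ be the set of columns with at least two non-zero entries. For $i\in L\setminus G$, column $i$ is $\pm e_i$, and by orthogonality so is row $i$. Lemma A.7 shows that $h_i$ depends only on $c_i$. The remaining block $O=W_{G\times G}$ is orthogonal.

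Under every $P_u$, both $T$ and $WT$ have independent, non-degenerate coordinates. By the Darmois–Skitovich theorem, $T_i(C_i)$ is Gaussian for every $i\in G$. Hence the corresponding $\hat T_i$ are Gaussian too. By Lemma A.1, all these functions are homeomorphisms onto $\mathbb R$. Take $z_i=T_i$.

Let $\Sigma_u$ and $\hat\Sigma_u$ be the diagonal covariances of $T_G$ and $\hat T_G$ under $P_u$. Then $O\Sigma_u=\hat\Sigma_uO$. The diagonal entries of this equation give $\hat\Sigma_u=\Sigma_u$, so $O$ commutes with $\Sigma_u$.

Each $i\in G$ has a $j\ne i$ with $O_{ji}\ne0$. Commutation shows that $T_i$ and $T_j$ have the same variance $\sigma^2(u)$ for every $u$. Suppose this variance changed with $r$ at some state $s$. Each variable has only two mechanisms, so both $a_{is}$ and $a_{js}$ would be the indicator of $\{r:\sigma^2(s,r)\ne\sigma^2(s,r_0)\}$. This contradicts distinctness. Hence $\Sigma_u$ depends only on $s$, which is the first requirement of Definition 3.4.

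We have shown that $h$ acts separately on the block $G$ and on each other coordinate. Each of these maps is a homeomorphism, because $h$ is. Up to component-wise homeomorphisms, $\widehat{\mathcal M}$ is therefore $\mathcal M$ with $C_G$ replaced by $OZ$. The second requirement holds because $\widehat{\mathcal M}$ is binary with distinct patterns. ∎

*Proof of part 2.* If all rotations are trivial, part 1 gives identifiability. Conversely, a non-trivial rotation defines an equivalent model with distinct patterns. Some row of $O$ has two non-zero entries, so some new variable depends on two true variables. ∎

*Proof of part 3.* Let $\widehat{\mathcal M}$ be any equivalent binary model. By part 2, it suffices to show that it has distinct patterns.

Fix $s$ and $i$. The variable $\Delta_{is}(C_i)$ is non-degenerate. It is non-Gaussian under some $P_u$, since otherwise Lemma A.1 would make $C_i$ a Gaussian variable. Take reference measures for $F=\{s\}$ on a fixed finite set that includes $u$, and let $\alpha_u\to1$. By dominated convergence, they tend to $P_u$ in total variation. Weak limits of Gaussian laws are Gaussian, so $\Delta_{is}(C_i)$ is non-Gaussian under one of these reference measures.

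By Marcinkiewicz's theorem, it then has a non-zero cumulant of order at least $2K$. The first assertion of Lemma A.5 shows that $a_{is}$ occurs among $\hat a_{1s},\dots,\hat a_{Ks}$. This holds for each of the $K$ distinct true patterns at $s$. The $K$ estimated patterns are therefore distinct. ∎

## A.3 Proof for Additive Gaussian Noise

We prove Corollary 4.1. Here $\Delta'_{is}=\delta_i(s)/\sigma_i^2$.

**Condition (V2) holds.** Otherwise, for some $j$, there is a $\lambda$ orthogonal to all the gradients in (V2) with $\lambda_i\ne0$ for some $i\ne j$. At each state, either $\delta_i(s)=0$, or distinctness gives regimes $r,r'$ that agree in $a_{js}$ and differ in $a_{is}$. In the second case,

$$\sum_l\lambda_l\,\eta_l\,\delta_l(s)/\sigma_l^2=0\qquad\text{for some }\eta\in\{0,\pm1\}^K\text{ with }\eta_i\ne0.$$

So finitely many hyperplanes cover all the vectors $\delta(s)$, a contradiction.

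**Every equivalent binary model is a rotation.** Under any reference measure, $C$ is Gaussian and $\ell$ is affine in $C$. By Cramér's theorem, every $\hat D_j$ is Gaussian. Lemma A.3, applied to its planar projections, shows that it is straight. Thus neither model has a curved variable.

Distinctness of the estimated patterns was used only in Lemma A.6, which is now not needed, and in the distinctness clause of Definition 3.4. So the proof of part 1 still yields an orthogonal matrix $O$ such that each rotated mean takes at most two values at each state. Its maps $z_i=T_i$ are affine.

**The rotation is trivial.** Suppose a row of $O$ has non-zero entries at $i\ne j$. Write the corresponding new variable as $\sum_lb_lC_l+\text{const}$, with $b_ib_j\ne0$. At a state where $i$ and $j$ are both active, the pair $(a_{is}(r),a_{js}(r))$ takes at least three values. Two regimes with different pairs must then have the same rotated mean. Hence

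$$\sum_lb_l\,\eta_l\,\delta_l(s)=0\qquad\text{for some }\eta\in\{0,\pm1\}^K\text{ with }(\eta_i,\eta_j)\ne(0,0).$$

At all other states, $\delta_i(s)\delta_j(s)=0$. This again gives a finite cover by hyperplanes, a contradiction. ∎

## A.4 Proof for the Number of States

We prove Proposition 4.2.

**Upper bound.** Fix $j$. For $i\ne j$, let $\bar a_i$ be the image of the pattern $a_i$ in $\mathbb R^{\mathcal R}/\mathbb Ra_j$. It is non-zero. A function of $r$ that vanishes at $r_0$ is constant on both level sets of $a_j$ exactly when it is a multiple of $a_j$. Hence the rank condition in (V2) holds for $j$ if the $K-1$ vectors

$$\big(\Delta'_{is_1}(c_i)\,\bar a_i,\ \dots,\ \Delta'_{is_m}(c_i)\,\bar a_i\big),\qquad i\ne j,\tag{10}$$

are linearly independent.

A subspace of dimension $\rho+1$ contains at most $2^{\rho+1}$ vectors with entries in $\{0,1\}$, because some $\rho+1$ coordinates determine its elements. Excluding $0$ and $a_j$, a subfamily of the $\bar a_i$ of rank $\rho\ge1$ has at most $\min(K-1,\,2^{\rho+1}-2)$ members. For $\rho\ge k-1$, we have $K-1\le m\rho$. For $\rho\le k-1$, monotonicity gives

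$$\frac{2^{\rho+1}-2}{\rho}\le\frac{2^k-2}{k-1}\le m.$$

By the matroid partition theorem, the $\bar a_i$ split into $m$ independent subfamilies. Set the slope at $(i,s_l)$ equal to one if $i$ lies in the $l$-th subfamily, and to zero otherwise. The vectors (10) are then independent. So one of their minors of order $K-1$ is a non-zero polynomial in the slopes. The product of these polynomials over $j$ has the required property.

**Lower bound.** With at most $K-1$ conditional laws, the log-likelihood ratios against one of them form a smooth map $\Lambda:\mathcal C\to\mathbb R^{K-2}$. Near a point of maximal rank, the constant rank theorem gives coordinates $y$ in which $\Lambda$ does not depend on $y_1,y_2$. Let $p$ be the density of the chosen law in these coordinates, and let $\psi$ be a non-zero smooth function with compact support in the chart. The flow of

$$p^{-1}\,(\partial_2\psi,\,-\partial_1\psi,\,0,\dots,0)$$

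preserves both $p\,dy$ and $\Lambda$. It therefore preserves every $P_u$.

At a small positive time, the flow is a diffeomorphism $h\ne\mathrm{id}$ that equals the identity outside a compact set. Keeping the conditional laws and taking $\hat g=g\circ h^{-1}$ gives an equivalent model with the same patterns.

Suppose $h$ were a permutation followed by component-wise maps. Since $h$ is the identity on an open set, the permutation would be trivial. Every value of each coordinate occurs outside the compact set, so each component map would be the identity. This contradicts $h\ne\mathrm{id}$. ∎
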